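\documentclass[runningheads]{svproc}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\renewcommand{\qed}{\hfill{\ \ \rule{2mm}{2mm}} \vspace{0.2in}}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}

\begin{document}

\title{A Maximum Principle for Pairwise Dissimilar Decomposition of Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Maximum Principle for Dataset Decompositions}
\institute{}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of Ganesan's ensemble bound for pairwise dissimilar decompositions. We place the data points in batches independently at random and weight each subset~\(S\) by~\(2^{\#S}\) times the probability that~\(S\) violates no constraint. One union bound shows that only the whole dataset can have maximum weight, and so a valid decomposition exists. The proof uses no local lemma, induction, random process or comparison with Binomial random graphs. It gives the exponent~\(\frac{r}{r-1},\) known from frugal colouring, in place of~\(\frac{r+2}{r-1},\) with an absolute constant.

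\vspace{0.1in} \noindent \textbf{Key words:} Pairwise Dissimilar Decompositions; Frugal colouring; Maximum principle; Ensemble bounds.

\vspace{0.1in} \noindent \textbf{AMS 2000 Subject Classification:} Primary: 05D40, 05C15, 05C80.
\end{abstract}

\setcounter{equation}{0}
\section{Introduction}\label{intro}
When a dataset is split into batches for training, a natural requirement is that no batch holds many points resembling the same data point. Recently, Ganesan~\cite{ganesan} bounded the number of batches needed for this, for nearly all redundancy graphs with a given number of edges. The proof there estimates the degrees of a Binomial random graph in two ranges of the edge probability, applies the Lov\'asz local lemma~\cite{erdos} and passes to the uniform ensemble by Stirling's formula.

In graph theory, the same requirement is known as \emph{frugal colouring}. Hind, Molloy and Reed~\cite{hind} showed that a graph of maximum degree~\(\Delta\) has a proper colouring with~\(O(\Delta^{1+1/s})\) colours in which no colour occurs more than~\(s\) times in a neighbourhood, and Kang and M\"uller~\cite{kang} studied the version that need not be proper. The closest work to ours is that of Wanless and Wood~\cite{wanless}, who replaced the local lemma in this bound by the inductive counting method of Rosenfeld~\cite{rosenfeld}. Another way to avoid the local lemma, when at least order~\(\log n\) colours are allowed for~\(n\) vertices, is the random greedy hypergraph colouring in Section~6.1 of~\cite{greedy}.

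Each of these approaches must control the intermediate stages of a colouring, either by an induction or by following a random process. In this paper, we show that such control is unnecessary. We keep the union bound that underlies both the local lemma and the counting method, and observe that it suffices to apply it \emph{once}, at a set of maximum weight. Choosing an extremal set against an exponential weight is a familiar device elsewhere, for example in the passage to spread set systems~\cite{alweiss}. We do not know of an earlier use of it for the present purpose.

Section~\ref{sec_pair} contains the complete proof of the main result (Theorem~1) of~\cite{ganesan}, followed by a comparison with the earlier arguments. In Section~\ref{sec_small}, we add constraints within the batches. The separate result of~\cite{ganesan} on unique batch decompositions is not considered here.

\setcounter{equation}{0}
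\section{Pairwise Dissimilar Decompositions}\label{sec_pair}
Consider data points~\(W_1,\ldots,W_n,\) each a vector of length~\(L,\) and fix~\(0<\beta<1.\) The \emph{redundancy graph}~\(\Gamma\) has vertex set~\(V := \{1,\ldots,n\}\) and joins distinct indices~\(u\) and~\(v\) when~\(W_u\) and~\(W_v\) are \emph{similar}, meaning that at least~\(L\beta\) of their entries coincide. Only the graph matters in what follows. A \emph{decomposition} is a partition of~\(V\) into sets called \emph{batches}.

In~\cite{ganesan}, a decomposition is called~\(r\)-\emph{good} if every vertex has at most~\(r\) neighbours in each batch other than its own, and~\(\Lambda_{good}(r)\) is the least number of batches in such a decomposition. Taken literally, this condition is met by placing all of~\(V\) in one batch. We make no use of this degeneracy and work with the following stronger property, which is the one that the proof in~\cite{ganesan} establishes.
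\begin{definition}\label{def_str}
Let~\(r \geq 2\) be an integer. A \emph{cluster} is a set of~\(r\) vertices having a common neighbour in~\(\Gamma.\) A decomposition is \emph{strongly~\(r\)-good} if no batch contains a cluster, and~\(\Lambda_{str}(r)\) is the least number of batches in such a decomposition.
\end{definition}
Equivalently, each vertex has at most~\(r-1\) neighbours in \emph{every} batch, including its own. Thus~\(\Lambda_{good}(r) \leq \Lambda_{str}(r).\)

We write~\(\mathbb{P}_{n,m}\) for the uniform distribution on graphs with vertex set~\(V\) and~\(m\) edges, and~\(\#S\) for the size of a set~\(S.\) Logarithms are natural.
\begin{theorem}\label{thm_main}
Let~\(r \geq 2,\) \(n \geq 3\) and~\(1 \leq m \leq \binom{n}{2},\) and set~\(\lambda := \max\left(\frac{m}{n},\log n\right).\) Then
\begin{equation}\label{main_est}
\mathbb{P}_{n,m}\left(\Lambda_{str}(r) \leq 1000\,\lambda^{\frac{r}{r-1}}\right) \geq 1-\frac{1}{n^{6}}.
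\end{equation}
\end{theorem}
Since~\(\lambda \geq 1,\) this implies Theorem~1 of~\cite{ganesan}, which states that~\(\Lambda_{good}(r) \leq C(r)\lambda^{\frac{r+2}{r-1}}\) with probability~\(1-o(1).\) In particular,~\(o(n)\) batches suffice with high probability whenever~\(m = o\left(n^{2-1/r}\right).\)

We obtain Theorem~\ref{thm_main} from the following deterministic bound. Up to the constant, its statement is due to~\cite{hind}; our contribution is the proof.
\begin{lemma}\label{lem_max}
If every degree in~\(\Gamma\) is less than~\(T,\) where~\(T \geq 1,\) then
\[\Lambda_{str}(r) \leq q := \left\lceil 8T^{\frac{r}{r-1}} \right\rceil.\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem_max}}: Place each vertex in one of~\(q\) batches, uniformly and independently. Call a cluster \emph{bad} if it falls within one batch, which happens with probability~\(q^{-(r-1)}.\) For~\(S \subseteq V,\) let~\(E_S\) be the event that~\(S\) contains no bad cluster, and set
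\[f(S) := 2^{\#S}\,\mathbb{P}(E_S), \qquad M := \max_{S \subseteq V} f(S) \geq f(\emptyset) = 1.\]

Suppose~\(S \neq V\) and pick~\(v \notin S.\) If~\(E_S\) occurs and~\(E_{S \cup \{v\}}\) does not, then some cluster~\(B\) with~\(v \in B \subseteq S \cup \{v\}\) is bad, and~\(E_{S \setminus B}\) occurs. These last two events concern disjoint sets of vertices and so are independent. Hence
\begin{equation}\label{union_est}
\mathbb{P}(E_S) \leq \mathbb{P}\left(E_{S \cup \{v\}}\right) + \frac{1}{q^{r-1}}\sum_{B} \mathbb{P}\left(E_{S \setminus B}\right).
\end{equation}
The sum has at most~\(T^r\) terms, since~\(B\) is specified by a neighbour~\(w\) of~\(v\) and~\(r-1\) further neighbours of~\(w.\) Each set~\(S \setminus B\) has size~\(\#S-(r-1),\) so multiplying~(\ref{union_est}) by~\(2^{\#S}\) gives
\begin{equation}\label{max_est}
f(S) \leq \frac{M}{2} + T^{r}\left(\frac{2}{q}\right)^{r-1} M \leq \frac{M}{2}+\frac{M}{4} < M.
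\end{equation}
The maximum is therefore attained at~\(V.\) Thus~\(\mathbb{P}(E_V) > 0,\) and any outcome in~\(E_V\) is a strongly~\(r\)-good decomposition.~\qed

\emph{Proof of Theorem~\ref{thm_main}}: Let~\(T := 11\lambda,\) \(D := \lceil T \rceil\) and~\(N := \binom{n}{2}.\) Any~\(D\) specified edges are all present with probability~\(\prod_{i=0}^{D-1}\frac{m-i}{N-i} \leq \left(\frac{m}{N}\right)^D.\) Using~\(\binom{a}{D} \leq \left(\frac{ea}{D}\right)^D,\) we see that some vertex has degree at least~\(T\) with probability at most
\begin{equation}\label{deg_est}
n\binom{n-1}{D}\left(\frac{m}{N}\right)^{D} \leq n\left(\frac{2em}{nD}\right)^{D} \leq n\,2^{-11\log n} \leq \frac{1}{n^{6}}.
\end{equation}
Outside this event, Lemma~\ref{lem_max} gives~\(\Lambda_{str}(r) \leq q \leq 8\cdot 11^2\lambda^{\frac{r}{r-1}}+1 \leq 1000\,\lambda^{\frac{r}{r-1}}.\)~\qed

\emph{\underline{Comparison with earlier proofs}}: The degree estimate~(\ref{deg_est}) is standard, and some such estimate is needed with any of the methods of Section~\ref{intro}. The difference lies in Lemma~\ref{lem_max}.

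Inequality~(\ref{union_est}) is the counting step of~\cite{rosenfeld,wanless} written with probabilities, and the usual proof of the local lemma contains a similar step. To use it, those proofs set up a stronger claim, which here would be that~\(\mathbb{P}(E_{S \cup \{v\}}) \geq \frac{1}{2}\mathbb{P}(E_S)\) for \emph{all}~\(S\) and~\(v.\) The claim is proved by induction on~\(\#S,\) and each term of the sum is handled by restoring the deleted vertices one at a time and multiplying the resulting inequalities (see Lemma~4 of~\cite{wanless}). The proof above needs neither the stronger claim, nor the induction, nor the product. Every weight is at most~\(M\) by definition, and we only check that the coefficients add up to less than one.

The random greedy argument of~\cite{greedy} has dependent choices. It requires a bound on their conditional probabilities and an exponentially small estimate for the failure of each vertex, obtained by summing over large families of disjoint blocking sets. Our choices are independent and we sum over single clusters. Also, Lemma~\ref{lem_max} needs no relation between~\(q\) and~\(n.\)

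\setcounter{equation}{0}
\section{Decompositions into Small Dissimilar Batches}\label{sec_small}
In this Section, we consider two other ways of excluding the one-batch decomposition: forbidding similar points within a batch, and limiting the batch size. The room left in~(\ref{max_est}) allows us to impose both, in addition to Definition~\ref{def_str}.
\begin{theorem}\label{thm_small}
Let~\(r,n,m\) and~\(\lambda\) be as in Theorem~\ref{thm_main}. With~\(\mathbb{P}_{n,m}\)-probability at least~\(1-n^{-6},\) there is a strongly~\(r\)-good decomposition into at most~\(1000\,\lambda^{\frac{r}{r-1}}\) batches, none of which contains an edge of~\(\Gamma.\) For any integer~\(b \geq 1,\) the batches can also be made to have size at most~\(b,\) at the cost of at most~\(\frac{n}{b}\) extra batches.
\end{theorem}

\emph{Proof of Theorem~\ref{thm_small}}: By~(\ref{deg_est}), we may assume that all degrees are less than~\(T = 11\lambda.\) In the proof of Lemma~\ref{lem_max}, let~\(E_S\) also require that no edge inside~\(S\) falls within one batch. Each neighbour~\(u \in S\) of~\(v\) then adds~\(\frac{1}{q}\mathbb{P}(E_{S \setminus \{u\}})\) to the right side of~(\ref{union_est}). Together, these terms add less than~\(\frac{2T}{q}M \leq \frac{M}{4}\) to the bound~\(\frac{3M}{4}\) in~(\ref{max_est}). We still have~\(f(S) < M\) for all~\(S \neq V,\) and the first assertion follows.

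For the second, split each batch of size~\(a\) into~\(\left\lceil \frac{a}{b} \right\rceil \leq 1+\frac{a}{b}\) batches of size at most~\(b.\) None of these contains a cluster or an edge.~\qed

\emph{\underline{Remark}}: Although we have not needed it, the symmetric local lemma quoted in~\cite{ganesan} can be proved without induction in the same way. Let~\(A_1,\ldots,A_t\) be events of probability at most~\(p.\) Suppose that each~\(A_i\) is mutually independent of the other events, except for those indexed by a set~\(D_i\) of size at most~\(d,\) where~\(d \geq 1\) and~\(ep(d+1) \leq 1.\) Put~\(E_S := \bigcap_{j \in S}A_j^c\) and let~\(M \geq 1\) be the maximum of~\(f(S) := \left(1+\frac{1}{d}\right)^{\#S}\mathbb{P}(E_S).\) For~\(i \notin S\) we have~\(\mathbb{P}(E_S) \leq \mathbb{P}(E_{S \cup \{i\}}) + p\,\mathbb{P}(E_{S \setminus D_i}),\) and so
\[f(S) \leq \frac{d}{d+1}M + p\left(1+\frac{1}{d}\right)^{d} M < M.\]
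The maximum is thus attained at~\(\{1,\ldots,t\},\) which gives~\(\mathbb{P}\left(\bigcap_{j=1}^{t} A_j^c\right) > 0.\)

\vspace{0.1in}
\emph{\underline{Future Work}}: The exponent in Lemma~\ref{lem_max} cannot be lowered for general graphs, by a construction of Alon (see~\cite{hind,kang}). On the other hand, Chuet~\cite{chuet} has shown that a power of the logarithm of the degree can be saved for graphs excluding a fixed even cycle, when~\(r \geq 3.\) It would be interesting to know whether a different weight~\(f\) gives an equally short proof of such a saving for the ensemble~\(\mathbb{P}_{n,m}.\)

\end{document}
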